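\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cinf}{\mathcal C_\infty}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\textsc{A Short Proof of Boundary Non-Attainment for Controlled Diffusions with Lipschitz Degeneracy on Continuum Percolation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\renewcommand{\thefootnote}{}
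\footnotetext{\textit{AMS Subject Classification:} 60J60, 60H10, 35J70, 82B43}
\footnotetext{\textit{Keywords:} Boundary non-attainment, controlled diffusions, continuum percolation, barriers}}

\begin{quote}{\small Abstract: We give a short proof of the theorem of Bazaes, Mielke and Mukherjee that a controlled divergence-form diffusion on a continuum percolation cluster in $\R^d$, $d\ge2$, never reaches the boundary, and that its equation has a unique global strong solution. In the given environment, the diffusion matrix is assumed to be bounded, globally Lipschitz and zero off the closure of the cluster. Inside the cluster it is assumed to be positive definite, with locally Lipschitz divergence. The proof consists of an integral in polar coordinates, an integration by parts and one application of It\^o's formula, on top of textbook facts about uniformly elliptic equations and Lipschitz stochastic equations. It treats every starting point and every progressively measurable, locally square-integrable control at once. It uses no Dirichlet form theory, Markov property or change of measure.}
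\end{quote}

\tableofcontents

\section{Introduction}

\subsection{Background}

In continuum percolation one places a ball at each point of a random configuration in $\R^d$. In the supercritical phase the union of these balls has an unbounded component $\Cinf$, whose boundary has corners and no uniform regularity. Bazaes, Mielke and Mukherjee \cite{BMM} study controlled diffusions in $\Cinf$ whose diffusion matrix $a$ is Lipschitz and dies out at the boundary. Their principal theorem says that such a diffusion never gets to the boundary. This is why their Hamilton--Jacobi--Bellman equation needs no boundary condition.

The statement is borderline. For $a(x)=x$ on a half-line, the uncontrolled process is a multiple of the squared Bessel process of dimension two, the smallest dimension in which zero is not hit. The proof in \cite{BMM} first treats an uncontrolled process in equilibrium on a bounded domain. It then passes in turn to a fixed starting point, to the unbounded cluster and to a general control. The purpose of this note is to show that none of these passages is needed.

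\subsection{Outline of the result}

For $x\in\Cinf$, a Brownian motion $B$ and a control $c$, the equation under study is
\begin{equation}\label{sde}
X_t=x+\int_0^t\sigma(X_s)\,\d B_s+\int_0^t(\Div a)(X_s)\,\d s+\int_0^ta(X_s)c(s)\,\d s,
\qquad \sigma:=\sqrt{2a}.
\end{equation}

\begin{theorem}[Non-attainment of the boundary]\label{thm intro}
Let $d\ge2$ and fix an environment. Suppose that $a$ is symmetric, bounded, globally Lipschitz and zero outside $\overline{\Cinf}$. Suppose also that, in $\Cinf$, the matrix $a$ is positive definite and $\sigma$ and $\Div a$ are locally Lipschitz. Then for every $x\in\Cinf$ and every progressively measurable $c$ with locally square-integrable paths, \eqref{sde} has a unique global strong solution, and almost surely $X_t\in\Cinf$ for all $t\ge0$. See Theorem~\ref{thm}.
\end{theorem}

This is \cite[Theorems 1.1 and 2.1]{BMM}, with a larger class of controls. One point of wording should be noted. That paper states its conclusion for every environment, but writes its ellipticity bound as an almost sure one. Its proof uses ellipticity in the environment at hand, and so does ours. We therefore obtain every environment if the bound is imposed in every environment, and almost every environment if it is imposed almost surely. Section~\ref{sec example} shows that in the second case the conclusion can fail on a null set. The other results of \cite{BMM}, on the value function and on specific percolation models, are not the subject of this note.

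\subsection{Continuum percolation and assumptions}

Let $d\ge2$, and let $\Omega$ be the set of locally finite subsets of $\R^d$, with the shifts $\tau_x\omega=\omega-x$. We write $B_r(y)$ for the open ball of radius $r$ around $y$, and $B_r=B_r(0)$. If $\bigcup_{y\in\omega}B_{1/2}(y)$ has exactly one unbounded component, we call it $\Cinf(\omega)$. Let $\Omega_0$ be the set of those $\omega$ for which $\Cinf(\omega)$ exists and contains the origin. Thus $\tau_x\omega\in\Omega_0$ exactly when $x\in\Cinf(\omega)$.

The environment has a law $\P$ on $\Omega$. Of the assumptions (P1)--(P3) in \cite{BMM} we retain only the following part.
\begin{enumerate}[label=\textbf{(P)}]
\item\label{P} $\P$ is invariant under all shifts $\tau_x$, and $\P(\Omega_0)>0$.
\end{enumerate}
We set $\P_0=\P(\,\cdot\mid\Omega_0)$. Assumption \ref{P} is used only to handle null sets of environments.

\section{Main result}

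\subsection{The quenched controlled diffusion on $\Cinf$}

Let $a$ be a measurable map from $\Omega$ to the symmetric positive semidefinite $d\times d$ matrices. Put $a(x,\omega)=a(\tau_x\omega)$, and let $\sigma$ be the positive semidefinite square root of $2a$. We write $\langle v,w\rangle_a=\langle av,w\rangle$ and $\|v\|_a^2=\langle v,v\rangle_a$. The following conditions are contained in Assumption (A1) of \cite{BMM}. That assumption also asks for $\Div a$ to be bounded, which we do not use.

\begin{enumerate}[label=\textbf{(\alph*)}]
\itemsep0.2em
\item\label{Aa} For $\omega\in\Omega_0$, the matrix $a(\cdot,\omega)$ vanishes outside $\overline{\Cinf(\omega)}$.
\item\label{Ab} For $\omega\in\Omega_0$, the map $a(\cdot,\omega)$ is Lipschitz on $\R^d$, and $\sigma(\cdot,\omega)$ is locally Lipschitz in $\Cinf(\omega)$.
\item\label{Ac} For $\omega\in\Omega_0$, the map $\Div a(\cdot,\omega)$ is locally Lipschitz in $\Cinf(\omega)$.
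\item\label{Ad} There are $\Lambda\in(0,\infty)$ and a measurable $\xi:\Omega_0\to(0,\infty)$, with $x\mapsto\xi(\tau_x\omega)$ continuous on $\Cinf(\omega)$, such that $\P_0$-almost surely
\begin{equation}\label{ellip}
\xi(\omega)I\le a(\omega)\le\Lambda I.
\end{equation}
\end{enumerate}
We call an environment $\omega\in\Omega_0$ \emph{elliptic} if, for some finite $\Lambda$,
\begin{equation}\label{E}
a(x,\omega)\text{ is positive definite and }a(x,\omega)\le\Lambda I\qquad\text{for all }x\in\Cinf(\omega).
\end{equation}

\begin{remark}\label{rem elliptic}
If \eqref{ellip} holds on all of $\Omega_0$, then every $\omega\in\Omega_0$ is elliptic. Under \ref{P}, \ref{Ab} and \ref{Ad}, $\P_0$-almost every $\omega$ is elliptic. Indeed, by shift invariance, almost surely \eqref{ellip} holds at $\tau_x\omega$ for all $x\in\mathbb Q^d\cap\Cinf(\omega)$. By continuity it then holds at $\tau_x\omega$ for all $x\in\Cinf(\omega)$. In \cite{BMM}, ellipticity of the fixed environment enters through Lemma~3.3 of that paper.\qed
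\end{remark}

Let $B$ be a $d$-dimensional Brownian motion on a filtered probability space that satisfies the usual conditions, with probability $P$ and expectation $E$. A \emph{control} is a progressively measurable $\R^d$-valued process $c$ such that
\begin{equation}\label{control}
\int_0^t|c(s)|^2\,\d s<\infty\qquad\text{almost surely, for every }t\ge0.
\end{equation}
This includes the class $\mathbf C_T$ of \cite{BMM}, defined by $E\int_0^T|c(s)|^2\,\d s<\infty$. Its members may be continued after time $T$ by zero, or in any other way that respects \eqref{control}. A strong solution of \eqref{sde} is a continuous adapted process on the given space that satisfies the equation, and uniqueness is meant up to indistinguishability. The values assigned to $\Div a$ outside the cluster will play no role.

\begin{theorem}\label{thm}
Assume \ref{Aa}--\ref{Ac}, and let $\omega\in\Omega_0$ be elliptic. Then for every $x\in\Cinf(\omega)$ and every control $c$, equation \eqref{sde} has a unique strong solution on $[0,\infty)$, and
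\[
P\big[X_t\in\Cinf(\omega)\text{ for all }t\ge0\big]=1.
\]
In particular, the hitting time of $\partial\Cinf(\omega)$ is almost surely infinite.
\end{theorem}

The proof, which uses \ref{Aa}--\ref{Ac} only for the given $\omega$, is in Sections~\ref{sec barrier} and~\ref{sec conclude}.

\subsection{Related literature and ideas of proof}

The argument of \cite{BMM} begins with a maximal inequality for stationary reversible processes, of the type due to Kipnis and Varadhan \cite{KV}, which rests on the variational description of equilibrium potentials. It applies this inequality to a fractional power of the logarithm of the distance to the boundary. The strong Markov property and elliptic regularity then give every starting point, a localization gives the unbounded cluster, and Girsanov's theorem with an entropy inequality gives the controls. We keep the basic observation of \cite{BMM}: linear decay of $a$ just compensates for a boundary of codimension one.

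For operators without control there is a general theory. Ichihara \cite{I} gave capacity criteria for the explosion of symmetric diffusions. For bounded Lipschitz coefficients that are positive definite in a domain, Robinson and Sikora \cite{RS} proved that the Dirichlet semigroup is conservative exactly when the boundary has capacity zero. Lehrb\"ack and Robinson \cite{LR} found the critical order of degeneracy for a class of rough boundaries. To reach Theorem~\ref{thm} through that theory, one still needs a computation such as Lemma~\ref{lem energy} below. One must then identify the semigroup with the stochastic equation, remove an exceptional set of starting points and add the control. On smooth domains one can instead use the logarithm of the distance as a Lyapunov function \cite{PR,BX}. This requires a pointwise inequality between drift and diffusion near the boundary, which is not assumed here.

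Our barriers are the solutions $u_n$ of $\Div(a\nabla u_n)=u_n$, with boundary value $1$, on smooth sets that exhaust the cluster. They come from Khasminskii's test for explosion \cite{K}; see also \cite{Gr}. We show that $u_n\to0$ by a Caccioppoli identity with an exponential weight, a device that goes back to Gaffney \cite{Ga}. The closest earlier work in method is that of Nenciu and Nenciu \cite{NN}. They use the same identity (their Lemma~3.3) with Agmon-type weights to prove stochastic completeness on domains, for smooth coefficients and without control.

Two choices keep the proof short. First, we test with the minimum of the exponential weight and a small power of the distance to the boundary. This single function excludes both the boundary and infinity, and its energy is estimated sphere by sphere in polar coordinates. The small power is a familiar substitute for the logarithmic cutoff. Second, we apply It\^o's formula to $\sqrt{u_n}$ rather than to $u_n$. Concavity produces a negative gradient term that absorbs any control, as in Fleming's logarithmic transformation \cite{F}. None of these tools is new in itself. The contribution is their combination into a direct proof, in which the process appears only in the last step.

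\section{Proof of Theorem \ref{thm}}

Fix an elliptic $\omega\in\Omega_0$ and drop it from the notation. Set $G=\Cinf(\omega)$ and $Y=\omega\cap G$, so that $G=\bigcup_{y\in Y}B_{1/2}(y)$. Since $\frac12\sigma^2=a$, the operator associated with \eqref{sde} for $c=0$ is\footnote{The normalization $\frac12\Div(a\nabla)$, which also appears in \cite{BMM}, is covered by replacing $(a,c)$ with $(a/2,2c)$.}
\[
\cL=\Tr(aD^2)+\langle\Div a,\nabla\rangle=\Div(a\nabla).
\]
On compact subsets of $G$ it is uniformly elliptic with Lipschitz coefficients. We use two textbook facts, neither of which involves the behaviour of $a$ near $\partial G$.

\begin{enumerate}[label=\textbf{(F\arabic*)}]
\itemsep0.2em
\item\label{F1} Let $D$ be a bounded open set with smooth boundary and $\overline D\subset G$. The equation $\cL v=v$ has a solution $v\in C^{2,1/2}(\overline D)$ with $v=1$ on $\partial D$. Every solution in this class, whatever its boundary values, satisfies
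\[
\max_{\overline D}v\le\max_{\partial D}v^+,\qquad
\max_{D'}|\nabla v|\le C(\cL,D,D')\max_{\overline D}|v|\quad\text{for compact }D'\subset D.
\]
See \cite[Theorem 6.14, Corollaries 3.2 and 6.3]{GT}.
\item\label{F2} If $M$ is a continuous vector semimartingale and $F$ is a bounded Lipschitz matrix function, then $X_t=x+\int_0^tF(X_s)\,\d M_s$ has a unique continuous adapted solution. See \cite[Theorem IX.2.1]{RY}.
\end{enumerate}

\subsection{Barrier estimates}\label{sec barrier}

Let $\rho(x)=\min\{1,\dist(x,\R^d\setminus G)\}$, with $\rho\equiv1$ if $G=\R^d$. The shape of the cluster enters only through the first lemma.

\begin{lemma}\label{lem energy}
For each $R>0$ there is $C_R<\infty$ such that
\[
\int_{G\cap B_R}\|\nabla(\rho^\eps)\|_a^2\,\d x\le C_R\,\eps\qquad\text{for all }\eps\in(0,\tfrac12).
\]
\end{lemma}

\begin{proof}
For $z\in\partial G$, the set $Y_z=\{y\in Y:|z-y|=\frac12\}$ is nonempty because $Y$ is locally finite. Assumption \ref{Aa} allows $a$ to be nonzero at boundary points that are interior to $\overline G$, so we first check that
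\[
Z=\{z\in\partial G:a(z)\ne0\}
\]
is locally finite. Suppose that $Y_z$ lies in an affine hyperplane. Moving $z$ perpendicularly away from that hyperplane increases its distance to every point of $Y_z$. A small such move therefore leaves $\overline G$, and $a(z)=0$ by continuity. Hence each $z\in Z$ is at distance $\frac12$ from $d+1$ affinely independent points of $Y$. These points determine $z$, so $Z$ is locally finite.

Almost everywhere $|\nabla\rho|\le1$, and $\nabla\rho=0$ almost everywhere on $\{\rho=1\}$. It is thus enough to bound the integral of $\eps^2|a|\rho^{2\eps-2}$ over $B_R\cap\{0<\rho<1\}$, where $|a|$ is the operator norm. For $x$ in this set, choose $z\in\partial G$ with $|x-z|=\rho(x)$, and choose $y\in Y_z$. Then $\big||x-y|-\frac12\big|\le\rho(x)<1$. With $K$ the Lipschitz constant of $a$, we obtain
\[
|a(x)|\,\rho(x)^{2\eps-2}\le
\begin{cases}
K\,\big||x-y|-\tfrac12\big|^{2\eps-1}&\text{if }z\notin Z,\\[2pt]
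\Lambda\,|x-z|^{2\eps-2}&\text{if }z\in Z.
\end{cases}
\]
Only the finitely many points of $Y$ and $Z$ in $B_{R+2}$ occur on the right. Integrate the first expression over $B_{3/2}(y)$ and the second over $B_1(z)$ in polar coordinates. As $d\ge2$, each integral is at most a constant, independent of $\eps$, times $\int_0^1r^{2\eps-1}\,\d r=1/(2\eps)$. Summing and multiplying by $\eps^2$ proves the lemma.
\end{proof}

Choose bounded open sets $D_n$ with smooth boundary such that $\overline{D_n}\subset D_{n+1}$ and $\bigcup_nD_n=G$. Regular sublevel sets of a smooth proper function $G\to[0,\infty)$ will do. By \ref{F1} there are $u_n\in C^{2,1/2}(\overline{D_n})$ with
\begin{equation}\label{un}
\cL u_n=u_n\ \text{ in }D_n,\qquad u_n=1\ \text{ on }\partial D_n,\qquad 0\le u_n\le1.
\end{equation}

\begin{lemma}\label{lem barrier}
For every $x\in G$ we have $u_n(x)\to0$ as $n\to\infty$.
\end{lemma}

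\begin{proof}
The maximum principle in \ref{F1} gives $u_{n+1}\le u_n$ on $D_n$. So $u_n$ decreases to a function $u:G\to[0,1]$, which is continuous by the gradient bound in \ref{F1}.

Let $\phi$ be Lipschitz with compact support in $G$. For large $n$, multiply the equation in \eqref{un} by $u_n\phi^2$ and integrate by parts:
\[
\int u_n^2\phi^2=-\int\langle\nabla u_n,\nabla(u_n\phi^2)\rangle_a
=\int u_n^2\|\nabla\phi\|_a^2-\int\|\nabla(u_n\phi)\|_a^2.
\]
Dropping the last term and using dominated convergence, we find
\begin{equation}\label{cacc}
\int_Gu^2\phi^2\le\int_Gu^2\|\nabla\phi\|_a^2.
\end{equation}
Let $g(x)=\exp(-|x|/\sqrt{2\Lambda})$, so that $\|\nabla g\|_a^2\le\frac12g^2$ almost everywhere in $G$. For $\eps,\delta\in(0,\frac12)$ take
\[
\phi=\big(\min\{\rho^\eps,g\}-\delta\big)^+.
\]
This function is Lipschitz. It is supported in $\{\rho\ge\delta^{1/\eps}\}\cap\{g\ge\delta\}$, a compact subset of $G\cap B_R$ for some $R$ that depends on $\delta$ but not on $\eps$. Almost everywhere its gradient equals $0$, $\nabla g$ or $\nabla(\rho^\eps)$. Since $u\le1$, inequality \eqref{cacc} and Lemma~\ref{lem energy} give
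\[
\int_Gu^2\phi^2\le\frac12\int_Gu^2g^2+C_R\,\eps.
\]
Let $\eps\downarrow0$, so that $\phi\uparrow(g-\delta)^+$ on $G$, and then let $\delta\downarrow0$. The result is $\int_Gu^2g^2\le\frac12\int_Gu^2g^2$. This integral is finite, so it is zero. As $u$ is continuous, $u\equiv0$.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm}}\label{sec conclude}

Fix $x\in G$ and a control $c$, and consider only those $n$ for which $x\in D_n$. Multiply $\sigma$, $\Div a$ and $a$ by a function in $C_c^\infty(G)$ that equals $1$ on $\overline{D_n}$, and apply \ref{F2} with $M_t=(B_t,t,\int_0^tc(s)\,\d s)$. Let $T_n$ be the exit time of the resulting solution from $D_n$. By the uniqueness in \ref{F2}, applied to stopped versions of $M$, these solutions fit together. They define a process $X$ on $[0,T_\infty)$, where $T_\infty=\lim_nT_n$, which stays in $G$ and solves \eqref{sde}. For the same reason, any solution of \eqref{sde} agrees with $X$ up to each $T_n$. All assertions of the theorem therefore follow once we show that $T_\infty=\infty$ almost surely.

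For $\eta>0$ let $w=\sqrt{u_n+\eta}\in C^2(\overline{D_n})$. By \eqref{un},
\[
2w\,\cL w+2\|\nabla w\|_a^2=\cL(w^2)=u_n\le w^2.
\]
Hence, for every $q\in\R^d$, completing the square gives
\begin{equation}\label{absorb}
\cL w+\langle q,\nabla w\rangle_a
\le\frac w2-\frac{\|\nabla w\|_a^2}{w}+\langle q,\nabla w\rangle_a
\le\Big(\frac12+\frac{\|q\|_a^2}4\Big)w
\le\Big(\frac12+\frac\Lambda4|q|^2\Big)w.
\end{equation}
Evaluated at $X_t$ with $q=c(t)$, the left side is the drift of $w(X_t)$. Put
\[
A_t=\frac t2+\frac\Lambda4\int_0^t|c(s)|^2\,\d s.
\]
By It\^o's formula and \eqref{absorb}, the process $\exp(-A_{t\wedge T_n})\,w(X_{t\wedge T_n})$ is a bounded nonnegative supermartingale. Since $w\ge1$ on $\partial D_n$ and $A$ is increasing, letting $\eta\downarrow0$ yields
\begin{equation}\label{key}
E\big[\e^{-A_t}\mathbf 1_{\{T_\infty\le t\}}\big]
\le E\big[\e^{-A_t}\mathbf 1_{\{T_n\le t\}}\big]\le\sqrt{u_n(x)}.
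\end{equation}
The right side tends to zero by Lemma~\ref{lem barrier}, while $\e^{-A_t}>0$ almost surely by \eqref{control}. Thus $P[T_\infty\le t]=0$ for every $t$, and Theorem~\ref{thm} is proved.\qed

\begin{remark}[Uniformity in the control]
The barriers do not depend on $c$. By \eqref{key} and Markov's inequality, for every $m>0$,
\[
P[T_n\le t]\le\e^{t/2+\Lambda m/4}\sqrt{u_n(x)}+\frac1m\,E\int_0^t|c(s)|^2\,\d s.
\]
So $P[T_n\le t]\to0$ uniformly over any family of controls for which $E\int_0^t|c(s)|^2\,\d s$ is bounded.\qed
\end{remark}

\subsection{Example of a non-elliptic environment}\label{sec example}

This section is not part of the proof. It shows that when \eqref{ellip} is assumed only almost surely, the conclusion need not hold for every $\omega\in\Omega_0$.

Let $\omega_*=\{\frac k2e_1:k=1,2,\dots\}$ and $G=\Cinf(\omega_*)$. Then $G\subset\{x_1>0\}$ and $0\in\partial G$. Take a nonnegative $\chi\in C_c^\infty((-1,1))$ that equals $1$ on $[-\frac12,\frac12]$. For $x=(x_1,x')$ with $x_1>0$, put
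\[
v(x)=(x_1,-x_2,0,\dots,0),\qquad
\psi(x)=\chi(4x_1)\,\chi\Big(\frac{|x'|}{x_1}\Big),\qquad
a_*=\psi^2\,\frac{v\otimes v}{x_1},
\]
and put $a_*=0$ for $x_1\le0$. The matrix $a_*$ is supported in $\{|x'|\le x_1\le\frac14\}\subset G\cup\{0\}$. It is smooth away from the origin and homogeneous of degree one near the origin. Hence it is globally Lipschitz, and its divergence is bounded and smooth in $G$. The square root $\sigma_*=\sqrt{2/x_1}\,\psi\,(v\otimes v)/|v|$ of $2a_*$ is also smooth in $G$.

Near the segment $\{se_1:0<s<\frac18\}$ we have $\psi=1$ and $\Div a_*=(2x_2/x_1)e_2$. On the segment, therefore, the drift vanishes and $\sigma_*=\sqrt{2s}\,e_1\otimes e_1$. The solution with $c=0$ started at $\frac1{16}e_1$ is thus $S_te_1$, where $\d S=\sqrt{2S}\,\d B^1$, until $S$ leaves $(0,\frac18)$. The process $2S$ is a squared Bessel process of dimension zero, which reaches $0$ in finite time \cite[Section XI.1]{RY}. By optional stopping, $S$ reaches $0$ before $\frac18$ with probability $\frac12$. So the boundary is attained with positive probability.

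Finally, the sets $\{\tau_x\omega_*:x\in k+[0,1)^d\}$, $k\in\Z^d$, are disjoint and have equal probability under \ref{P}. The orbit of $\omega_*$ is therefore $\P$-null. Given any $a$ satisfying \ref{Aa}--\ref{Ad}, or the full Assumption (A1) of \cite{BMM}, redefine it on this orbit by $a(\tau_x\omega_*)=a_*(x)$ and leave $\xi$ unchanged. The assumptions still hold, but non-attainment fails in the environment $\tau_{e_1/2}\omega_*\in\Omega_0$.

\end{document}
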